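# A Sharp Feature Learning Threshold for Global Minimizers of Two-Layer GCNs on Weak-Signal XOR-CSBM

Claude

*Autonomous unpublished manuscript*

## Abstract

Population gradients drive a two-layer ReLU Graph Convolutional Network (GCN) to the hidden directions of the XOR Contextual Stochastic Block Model (XOR-CSBM). We determine what minimizing the loss on a single graph selects instead. With $N$ nodes, feature dimension $d$ and signal strength $\theta$, we work in the weak-signal limit $d\to\infty$, $N/d\to\infty$, $N\theta^4/d\to\text{const}$.

For the correlation loss with unit-norm neurons, we find in closed form the global minimum and the alignment of all near-minimizers. The limiting alignment is positive exactly when $\lim\kappa N\theta^4/d>11.88\ldots$, where $\kappa\in(0,1]$ is a statistic of the graph. If all nodes are labeled and the scalar model parameters are known, a polynomial-time algorithm reaches this nonconvex minimum to any fixed relative accuracy.

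For fully labeled graphs of average degree $\gg\theta^{-4}\log N$, the same threshold governs the training of both layers with logistic or square loss, when the weight decay is a small multiple of $\sqrt{d/N}$. Above it, every near-minimizer recovers all labels of a fresh graph. Below it, near-minimizers fit almost all training labels while their test outputs vanish.

## 1. Introduction

A theory of feature learning in GCNs should say how large a graph must be before a trained nonlinear network finds the relevant features. Inagaki, Braun and Imaizumi [11] studied a two-layer ReLU GCN on XOR-CSBM and showed that population gradients align every neuron with a signal direction. On one finite graph, however, a neuron can also lower the loss by fitting noise. Their own single-graph simulations leave the population trajectory late in training.

We resolve this competition at the level of global minimizers, in the regime where each node's features are only weakly informative. The loss is nonconvex and nonsmooth, but its minimum can be computed exactly.

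Our contributions, all in the weak-signal limit, are the following.

- **Threshold and learning curve (Theorem 5).** We compute the minimum correlation loss and the alignment of its near-minimizers. The critical value of $\kappa N\theta^4/d$ is about $11.89$ for ReLU and is $4$ for the absolute value.
- **Efficient global optimization (Theorem 6).** On a fully labeled graph, the minimum can be approached in polynomial time without knowing the hidden directions.
- **Perfect recovery after training (Theorem 8).** On fully labeled graphs of degree $\gg\theta^{-4}\log N$, we solve the weight-decay problem at every width $K\ge2$, including its test outputs. No alignment of the trained neurons is assumed.

### 1.1. Related Work

**GCNs on the CSBM.** Baranwal et al. [1] showed that convolution lowers the signal strength required on XOR-CSBM, using prescribed weights. The recovery theorem of [11] assumes exactly aligned neurons. The exact learning curves in [6, 20] concern linear GCNs and use the replica method.

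**XOR without a graph.** Stochastic gradient descent learns XOR from $d\,\mathrm{polylog}(d)$ samples [3, 8]. Glasgow et al. [9] found a generalization threshold for near-max-margin networks on an XOR model in the opposite regime, where $d$ is much larger than $N$. Montanari and Wang [15] study feature learning thresholds of gradient descent in multi-index models.

**Nonconvex empirical risk.** The closest work is by Montanari and Zhou [16, 17]. At fixed $N/d$, they characterize the errors reached by incremental message passing, and [16] gives a replica conjecture for the global optimum. The preprint [18] proves a variational formula for the free energy of the spherical random perceptron. For ReLU networks with weight decay and Gaussian inputs, Kim and Pilanci [13] give a polynomial-time $O(\sqrt{\log N})$ approximation. We know of no earlier closed-form threshold for global minimizers of a nonlinear GCN.

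**Spin glass methods.** We use the ground-state formula of Chen and Sen [4], who also solved it under the concavity condition exploited below. Slicing the sphere by signal overlap appears in [12]. Comparison with a Gaussian model at large constraint density follows [5], and Gaussian surrogates for two-layer risks appear in [14]. Our ascent scheme adapts ideas of Subag [21], Sellke [19] and Huang and Sellke [10]. We analyze it by Bolthausen's conditioning [2].

### 1.2. Notation

The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices. We write $\circ$ for the entrywise product, $P_{\mathcal V}$ for the projection onto $\mathcal V$, and $\Phi$ for the standard normal distribution function. Scalar functions act entrywise. A term $o_P(1)$ tends to zero in probability, and the constant $C$ may change from line to line.

## 2. Setup

### 2.1. XOR-CSBM

**Definition 1 (XOR-CSBM).** Let $\mu_1,\mu_{-1}\in\mathbb R^d$ be orthonormal. For $i\in[N]$, draw independent uniform signs $y_i,s_i$ and $z_i\sim\mathcal N(0,I_d)$. The rows of $X$ are
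$$x_i=\theta s_i\mu_{y_i}+z_i .$$
Given $y$, and independently of $X$, each pair $i<j$ is joined independently with probability $(1+\lambda y_iy_j)\Delta/N$. The adjacency matrix is $A$. The contrast $\lambda\in(-1,1)\setminus\{0\}$ is fixed, and $0<\Delta\le N/2$.

**Assumption 1 (Weak signal).** We have $d\to\infty$ and $N/d\to\infty$, and $N\theta^4/d$ converges to a positive constant.

Thus $\theta\to0$. The ratio $N/d$ may diverge arbitrarily slowly.

### 2.2. Two-Layer GCN

Let $D$ be diagonal with $D_i=1+\sum_jA_{ij}$, and put $\tilde A=D^{-1}(A+I)$. For $W=[w_1,\dots,w_K]$ and $a\in\mathbb R^K$, the network is
$$f(X,A)=\tilde A\,\sigma(XW)\,a,\qquad \sigma(z)=\frac{|z|+\ell z}{2},$$
with $\ell\in[0,1]$ fixed. The case $\ell=1$ is the ReLU network of [11]. The case $\ell=0$ is the absolute value, or equivalently a ReLU network whose neurons are tied in pairs $\pm w$. The width $K$ may depend on $N$.

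### 2.3. Problem Settings

We observe one graph, its features, and the labels on a fixed set $S\subset[N]$. Half of the $a_j$ equal $1/\sqrt K$ and half equal $-1/\sqrt K$. We minimize the correlation loss
$$L(W)=-\frac1{|S|}\sum_{i\in S}y_if(X,A)_i$$
subject to $\|w_j\|=1$. Since $\sigma$ is positively homogeneous, this constraint only fixes the scale of each neuron.

**Definition 2 (Graph weights).** Let $y_S$ equal $y$ on $S$ and zero elsewhere. Put $b=\tilde A^\top y_S$ and $v=\pm b/\|b\|$, with the sign chosen so that $\langle v,y\rangle\ge0$. The normalized loss is
$$\bar L(W)=\frac{|S|}{\|b\|}\sqrt{\frac{2\pi}{dK}}\;L(W).$$

**Assumption 2.** In probability, $\langle v,y\rangle^2/N\to\kappa>0$ and $\langle v,\mathbf 1\rangle^2/N\to0$. Moreover, $N\sum_iv_i^4$ is bounded in probability.

Proposition 7 verifies this assumption and computes $\kappa$. The effective signal strength $\gamma>0$ is defined by
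$$\gamma^2=\lim\frac{\kappa N\theta^4}{4d}.$$

## 3. Global Minimizers of GCN

### 3.1. Threshold and Alignment

**Definition 3.** For neuron $j$, let $\varsigma_j=\operatorname{sgn}(a_j\langle b,y\rangle)$. Its signal and opposite components are $w_{j,\rm sig}=\langle w_j,\mu_{\varsigma_j}\rangle$ and $w_{j,\rm opp}=\langle w_j,\mu_{-\varsigma_j}\rangle$.

For standard Gaussians $Z,Z'$ with correlation $r$, set $\xi(r)=2\pi\operatorname{Cov}(\sigma(Z),\sigma(Z'))$. The arc-cosine kernel formula gives $\xi(0)=0$ and
$$\xi'(r)=\frac{\pi\ell^2}{2}+\arcsin r,\qquad \xi''(r)=\frac1{\sqrt{1-r^2}}.\tag{1}$$
For $\gamma\ge1$, let $q=q(\gamma)=\sqrt{1-\gamma^{-4}}$, so that $\xi''(q)=\gamma^2$. The quantity
$$q-\xi'(q)/\gamma^2=q-\xi'(q)\sqrt{1-q^2}$$
has $q$-derivative $q\xi'(q)/\sqrt{1-q^2}$. It therefore increases strictly from $-\pi\ell^2/2$ to $1$, and vanishes at exactly one value $\gamma_*\ge1$.

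**Definition 4.** For $\gamma\ge\gamma_*$, put
$$M(\gamma)=q-\frac{\xi'(q)}{\gamma^2},\qquad \mathcal E(\gamma)=\frac{\gamma q}{2}+\frac{\xi'(q)}{2\gamma}+\int_q^1\frac{dr}{(1-r^2)^{1/4}}.\tag{2}$$
For $\gamma<\gamma_*$, put $M(\gamma)=0$ and $\mathcal E(\gamma)=\mathcal E(\gamma_*)$.

**Theorem 5.** *Under Assumptions 1 and 2, $\min_W\bar L(W)\to-\mathcal E(\gamma)$ in probability. Every data-dependent $W$ with unit-norm columns and $\bar L(W)\le\min\bar L+o_P(1)$ satisfies*
$$\frac1K\sum_{j=1}^K\Big(\big|w_{j,\rm sig}^2-M(\gamma)\big|+w_{j,\rm opp}^2\Big)\longrightarrow0\quad\text{in probability}.$$
*In particular, the limiting alignment is positive if and only if $\gamma>\gamma_*$.*

For $\ell=0$ we have $\gamma_*^2=1$. For ReLU, substituting $z=\pi/2+\arcsin q$ gives
$$\gamma_*^2=\sqrt{1+z_*^2}\approx2.9717,\qquad z_*\tan z_*=-1,\quad z_*\in(\pi/2,\pi).$$
So the linear part of ReLU, which carries no signal on XOR, almost triples the required sample size. For $1<\gamma^2<2.97$, tied neurons learn the features, while the global minimizers of the ordinary ReLU network are asymptotically orthogonal to them.

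### 3.2. Global Optimization in Polynomial Time

**Theorem 6.** *Suppose also that $S=[N]$, and fix $\varepsilon>0$. There is a randomized algorithm which, given $(y,X,A)$, $\theta$ and $\gamma$, returns $W$ with unit-norm columns such that*
$$\bar L(W)\le\min\bar L+\varepsilon$$
*with probability tending to one. Its expected running time, in real arithmetic, is polynomial in $N$.*

### 3.3. Effect of the Graph

**Proposition 7.** *Assumption 2 holds in each of the following cases.*

1. *If $S=[N]$ and $\Delta\to\infty$, it holds with $\kappa=1$.*
2. *If $S=[N]$ and $\Delta$ is fixed, it holds with $\kappa=(\mathbb EF)^2/\mathbb EF^2$, provided $\mathbb EF\neq0$. Here*
$$F=\frac1{1+n_0}+\sum_{j=1}^{n_0}\frac{\epsilon_j}{2+n_j},$$
*where the $n_j$ are $\mathrm{Poisson}(\Delta)$, the $\epsilon_j$ are signs with mean $\lambda$, and all are independent.*
3. *If $\log N\ll\Delta\ll N$ and $|S|\Delta/N\to r\in(0,\infty)$, it holds with $\kappa=\lambda^2r/(1+\lambda^2r)$.*

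The effective sample size is $\kappa N$. For a multilayer perceptron (MLP), where $\tilde A=I$, it is $|S|$. Hence the graph cannot lower the threshold when all nodes are labeled. With scarce labels, as in case 3, it makes each label count $\lambda^2\Delta/(1+\lambda^2r)$ times.

Appendix A explains the mechanism, and Appendix B applies it to perfect recovery. The proofs are in Appendices C–F.

## 4. Conclusion

On weak-signal XOR-CSBM, the global minimizers of a two-layer GCN pass from fitting noise to learning features at an explicit sample size. With full labels they can be approximated efficiently. We do not claim that plain gradient descent finds them. That question, and the exact threshold at fixed $N/d$, are not settled here.

## Appendix A. Key Insight behind Theorems 5 and 6

### A.1. Reduction to One Random Function

As observed in [11], the graph only reweights the nodes. We condition on $(y,A)$ and define
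$$H(w)=\frac1{\sqrt d}\sum_iv_i\big(\sqrt{2\pi}\,\sigma(x_i^\top w)-1\big),\qquad H_u^0(w)=\sqrt{\frac{2\pi}d}\sum_iu_i\big(\sigma(x_i^\top w)-\mathbb E\sigma(x_i^\top w)\big)\tag{3}$$
for $u\in\mathbb R^N$. Since $\sum_ja_j=0$,
$$\bar L(W)=-\frac1K\sum_j\varsigma_jH(w_j).\tag{4}$$
Put $V_\pm=\sum_{i:y_i=\pm1}v_i$. Assumptions 1 and 2 give, in probability,
$$d\sum_iv_i^4\to0,\qquad \theta^2V_\pm/\sqrt d\to\pm\gamma.\tag{5}$$
For unit $w$, the mean of $\sqrt{2\pi}\,\sigma(x_i^\top w)$ depends on $i$ only through $y_i$. It equals $1+\frac{\theta^2}2\langle w,\mu_{y_i}\rangle^2+O(\theta^4)$. Therefore, uniformly on the sphere,
$$H(w)=H^0_v(w)+\frac\gamma2\big(\langle w,\mu_1\rangle^2-\langle w,\mu_{-1}\rangle^2\big)+o_P(1).\tag{6}$$

### A.2. Why the Problem Is Solvable

The noise $H_v^0$ behaves like a spherical spin glass with covariance $\xi$. The function $(\xi'')^{-1/2}=(1-r^2)^{1/4}$ is concave. For such covariances, the upper bound on the maximum matches the value of an incremental ascent from the interior of the ball.

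With a signal present, that ascent should start at $\sqrt{M(\gamma)}\,\mu_1$, which is unknown. An ordinary estimate of $\mu_1$ is correlated with the noise, and this would break the analysis. We start instead from a posterior sample in a nearby Gaussian model. In that model, the sample and the data have the same joint law as the true direction and the data. This fact is known as the Nishimori identity.

## Appendix B. Application to Perfect Recovery: Training Both Layers

### B.1. Additional Setup

Let $S=[N]$, and let $W$ and $a$ be unconstrained. Let $\psi\ge0$ be twice differentiable, with $0<\psi''\le C$ and $\psi'(0)<0$. The logistic loss and the square loss $(1-z)^2/2$ both qualify. With $\epsilon_N=\sqrt{d/(2\pi N)}$, define
$$\mathcal R(W,a)=\frac1N\sum_i\psi\big(y_if(X,A)_i\big)+\frac{\rho\,\epsilon_N}2\big(\|W\|_F^2+\|a\|^2\big).$$
The test data $(y',X',A')$ are an independent sample with the same $\mu_{\pm1}$.

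### B.2. Recovery by the Trained Network

**Theorem 8.** *Suppose that Assumption 1 holds, $\Delta\theta^4/\log N\to\infty$, and $K\ge2$. Let $\gamma^2=\lim N\theta^4/(4d)$, $\mathcal E=\mathcal E(\gamma)$ and $M=M(\gamma)$. Fix $0<\rho<|\lambda\psi'(0)|\,\mathcal E$, and let $c_*>0$ solve $\psi'(c_*)=-\rho/(|\lambda|\mathcal E)$. Then, in probability,*
$$\min\mathcal R\to\psi(c_*)+\frac{\rho\,c_*}{|\lambda|\mathcal E}.$$
*Given the scalar model parameters, this value can be attained within any fixed $\varepsilon>0$, with probability tending to one, in expected polynomial time. Every network chosen from the training data with $\mathcal R\le\min\mathcal R+o_P(1)$ satisfies, in probability,*
$$\frac1N\|f(X,A)-c_*y\|^2\to0,\qquad \max_i\Big|f(X',A')_i-\frac{\gamma M}{2\mathcal E}\,c_*\,y_i'\Big|\to0 .$$

For $\gamma>\gamma_*$, every test label is therefore recovered with probability tending to one. An MLP has test accuracy $1/2+o(1)$ here, because the two class distributions are $O(\theta)$ apart in total variation.

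For $\gamma\le\gamma_*$, the training error still tends to zero, but the test loss tends to $\psi(0)$. We make no claim about the signs of these vanishing test outputs. The threshold describes what the trained GCN learns; at these degrees a spectral method could find the communities from the graph alone.

## Appendix C. The Global Minimum

By passing to subsequences, we may treat $y$ and $v$ as deterministic sequences satisfying (5). Maxima over $w$ are taken on the unit sphere, and $P$ projects onto $\operatorname{span}(\mu_1,\mu_{-1})$.

### C.1. Proof of Theorems 5 and 6

We use two propositions.

**Proposition 9.** *Let $u\in\mathbb R^N$ be deterministic unit vectors with $d\sum_iu_i^4\to0$. For every fixed $\gamma'\in\mathbb R$,*
$$\max_w\Big\{H_u^0(w)+\frac{\gamma'}2\|Pw\|^2\Big\}\le\mathcal E(\gamma')+o_P(1).$$

**Proposition 10.** *Under Assumption 1 and (5), for each $\varepsilon>0$ there is a schedule for which Algorithm 1 of Appendix D returns a unit vector with $H(w)\ge\mathcal E(\gamma)-\varepsilon$, with probability tending to one.*

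By (6), these give $\max H\to\mathcal E(\gamma)$. Replacing $(v,y)$ by $(-v,-y)$ and exchanging $\mu_1$ with $\mu_{-1}$ gives the same statements for $-H$. Then (4) yields the limit of $\min\bar L$. It also yields Theorem 6: run Algorithm 1 once for each sign, and assign the outputs according to $\varsigma_j$.

It remains to locate the near-minimizers. The partial derivative in $q$ of the expression for $\mathcal E$ in (2) vanishes, because $\xi''(q)=\gamma^2$. Hence $\mathcal E$ is continuously differentiable on $\mathbb R$, with $\mathcal E'=M/2$.

Fix $0<\delta<\gamma$, apply Proposition 9 with $\gamma'=\gamma\pm\delta$, and use (6). Uniformly in $w$,
$$\mathcal E(\gamma)-H(w)\ge\frac\delta2\big|\langle w,\mu_1\rangle^2-M(\gamma)\big|+\frac\gamma2\langle w,\mu_{-1}\rangle^2-\delta\,\omega(\delta)-o_P(1),\tag{7}$$
where $\omega$ is deterministic and $\omega(\delta)\to0$ as $\delta\to0$. The same inequality holds for $-H$ with the two directions exchanged. Average over the neurons, divide by $\delta$, and let $N\to\infty$ and then $\delta\to0$. ∎

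### C.2. Proof of Proposition 9

By (1), $\xi$ has a power series with nonnegative coefficients and $\xi'(1)<\infty$. Let $G$ be the centered Gaussian process on the sphere with covariance $\xi(\langle w,w'\rangle)/d$. For a function $h$, write
$$\mathcal M(h)=\max_w\Big\{h(w)+\frac{\gamma'}2\|Pw\|^2\Big\}.$$

**Lemma 11.** $\mathbb E\mathcal M(H_u^0)-\mathbb E\mathcal M(G)\to0$.

**Lemma 12.** $\limsup\mathbb E\mathcal M(G)\le\mathcal E(\gamma')$.

The variable $\mathcal M(H_u^0)$ is $\sqrt{2\pi/d}$-Lipschitz in $(z_1,\dots,z_N)$. Flipping $s_i$ changes it by at most $C\theta|u_i|/\sqrt d$. By the Gaussian Poincaré and Efron–Stein inequalities, its variance is $O(1/d)$. The two lemmas therefore prove the proposition. ∎

**Proof of Lemma 11.** *Discretization.* Since $\sigma$ is 1-Lipschitz, for any $u'\in\mathbb R^N$ the increment $H^0_{u'}(w)-H^0_{u'}(w')$ has sub-Gaussian norm at most $C\|u'\|\|w-w'\|/\sqrt d$. Dudley's inequality on the unit ball gives, for $\delta\le1$,
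$$\mathbb E\sup_{\|w-w'\|\le\delta}|H_{u'}^0(w)-H_{u'}^0(w')|\le C\|u'\|\delta\sqrt{\log(3/\delta)},\qquad \mathbb E\sup_w|H^0_{u'}(w)|\le C\|u'\|.\tag{8}$$
The first bound also holds for $G$, with $\|u'\|$ replaced by $1$, because its increments have variance at most $\xi'(1)\|w-w'\|^2/d$.

The coordinates with $|u_i|>d^{-1/2}$ have total squared mass at most $d\sum u_i^4\to0$. By (8), we may delete them and renormalize. So assume $|u_i|\le2/\sqrt d$.

Take a $\delta$-net of the sphere with at most $(3/\delta)^d$ points. For $\Lambda>0$, put
$$\mathcal F(h)=\frac1{\Lambda d}\log\sum_{w\in\text{net}}\exp\Big(\Lambda d\big(h(w)+\tfrac{\gamma'}2\|Pw\|^2\big)\Big).$$
For both processes,
$$\mathbb E|\mathcal F-\mathcal M|\le C\delta\sqrt{\log(3/\delta)}+\Lambda^{-1}\log(3/\delta).$$
It thus suffices to compare the expectations of $\mathcal F$ at fixed $\delta$ and $\Lambda$.

*Replacement.* Write $H_u^0=d^{-1/2}\sum u_iY_i$ as in (3). Write $G=d^{-1/2}\sum u_iG_i$, with independent Gaussian processes $G_i$ of covariance $\xi$. Because $|\sigma(x_i^\top w)-\sigma(z_i^\top w)|\le\theta$, the covariances of $Y_i$ and $G_i$ differ by $O(\theta)$ uniformly.

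Replace $Y_i$ by $G_i$ one index at a time. Adding the $i$th term $Y\in\{Y_i,G_i\}$ changes $\mathcal F$ by $(\Lambda d)^{-1}\log\langle e^{\eta_iY}\rangle$. Here $\eta_i=\Lambda\sqrt d\,u_i$ satisfies $|\eta_i|\le2\Lambda$, and $\langle\cdot\rangle$ is a Gibbs average over the net that is independent of $Y$. Taylor's formula and the inequality $\langle e^{sY}\rangle^{-1}\le\langle e^{-sY}\rangle$ give
$$\Big|\log\langle e^{\eta_iY}\rangle-\eta_i\langle Y\rangle-\frac{\eta_i^2}2\big(\langle Y^2\rangle-\langle Y\rangle^2\big)\Big|\le C|\eta_i|^3\langle|Y|^3e^{2\Lambda|Y|}\rangle\langle e^{2\Lambda|Y|}\rangle .$$
The variables $Y(w)$ are centered and uniformly sub-Gaussian. So the linear term has mean zero, and the right side has mean at most $C_\Lambda|\eta_i|^3$. Summing over $i$,
$$|\mathbb E\mathcal F(H_u^0)-\mathbb E\mathcal F(G)|\le C_\Lambda\Big(\theta+\sqrt d\sum_i|u_i|^3\Big).$$
This tends to zero, since $\sum|u_i|^3\le(\sum u_i^4)^{1/2}$. ∎

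Lemma 12 rests on the following known result.

**Theorem 13 (Chen and Sen [4, Theorem 1]).** *Let $\zeta$ be a polynomial of degree at least two with nonnegative coefficients. Let $G_m$ be the centered Gaussian process on the unit sphere of $\mathbb R^m$ with covariance $\zeta(\langle e,e'\rangle)/m$. Then*
$$\lim_{m\to\infty}\mathbb E\max G_m=\inf_\varphi\frac12\Big[\zeta'(0)\varphi(0)+\int_0^1\Big(\zeta''\varphi+\frac1\varphi\Big)\Big],$$
*where $\varphi$ ranges over continuous, positive, nonincreasing, concave functions on $[0,1]$.*

In the notation of [4], $\varphi(r)=L-\int_0^r\alpha$. The constant term of $\zeta$ does not affect the mean. By rotation invariance, its linear term acts as an external field with $h^2=\zeta'(0)$.

**Proof of Lemma 12.** By monotonicity in $\gamma'$, assume $\gamma'\ge\gamma_*$.

Finitely many slices $\{w:Pw=p\}$ with $\|p\|<1$ are $\delta$-dense in the sphere, and their number does not depend on $d$. By the increment bound for $G$ and Gaussian concentration, it suffices to bound the expected maximum on one fixed slice. Put $t=\|p\|^2$.

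Let $\xi_n$ be the Taylor polynomial of $\xi$ of degree $n$. By Dudley's inequality, replacing $\xi$ by $\xi_n$ costs at most $C\sqrt{\xi'(1)-\xi_n'(1)}$, which vanishes as $n\to\infty$. On the slice, $w=p+\sqrt{1-t}\,e$ with $e$ a unit vector in dimension $d-2$. Apply Theorem 13 with
$$\zeta(r)=\xi_n(t+(1-t)r),\qquad \varphi(r)=\frac{\phi(t+(1-t)r)+\epsilon}{1-t},\qquad \phi(s)=\min\Big\{\frac1{\gamma'},(1-s^2)^{1/4}\Big\}.$$
This choice is admissible because $\phi$ is concave and nonincreasing.

Now change variables, use $\xi_n'\le\xi'$ and $\xi_n''\le\xi''$, and let $\epsilon\to0$ and $n\to\infty$. The limiting expected maximum on the slice is at most
$$\Gamma(t)=\frac{\gamma't}2+\frac12\Big[\xi'(t)\phi(t)+\int_t^1\Big(\xi''\phi+\frac1\phi\Big)\Big].$$
Away from the kink of $\phi$, we have $2\Gamma'=\gamma'+\xi'\phi'-1/\phi\le0$. Hence $\Gamma(t)\le\Gamma(0)$. Splitting the integral at $q(\gamma')$ gives $\Gamma(0)=\mathcal E(\gamma')$. ∎

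## Appendix D. The Algorithm

A *schedule* is a sequence $0<q_0<\dots<q_T=1$ that does not depend on $N$. Put $\delta_0=\sqrt{q_0}$ and $\delta_k=\sqrt{q_k-q_{k-1}}$.

**Algorithm 1.** Input: $X,y,v,\theta$ and a schedule.

1. For $c=\pm1$, independently sample a unit vector $\hat\mu_c$ with density proportional to
$$\exp\Big(\frac{\theta^2}{2(1+\theta^2)}\sum_{i:y_i=c}\langle x_i,\hat\mu_c\rangle^2\Big).$$
2. Set $e_0=\hat\mu_1$, $g_0=Xe_0$, $J_{-1}=0$, $\mathcal U_0=\{0\}$ and $\mathcal V_0=\operatorname{span}(\hat\mu_1,\hat\mu_{-1})$.
3. For $k=0,\dots,T-1$:
   - Put $B_k=\sum_{j\le k}\delta_jg_j$, $\;J_k=\Phi(B_k/\sqrt{1-q_k})-\frac{1-\ell}2$, and $p_k=v\circ(J_k-J_{k-1})$.
   - Let $u_k$ be the normalized projection of $p_k$ onto $\mathcal U_k^\perp$. If that projection is zero, take any unit vector in $\mathcal U_k^\perp$. Set $\mathcal U_{k+1}=\mathcal U_k+\mathbb Ru_k$.
   - Write $P_{\mathcal V_k^\perp}X^\top u_k=\chi_ke_{k+1}$ with $\chi_k\ge0$ and $\|e_{k+1}\|=1$. Set $\mathcal V_{k+1}=\mathcal V_k+\mathbb Re_{k+1}$.
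   - Draw a fresh $g'_{k+1}\sim\mathcal N(0,I_N)$, and put $g_{k+1}=P_{\mathcal U_{k+1}^\perp}Xe_{k+1}+P_{\mathcal U_{k+1}}g'_{k+1}$.
4. Output the unit vector $w=\sum_{k=0}^T\delta_ke_k$.

Ge et al. [7] sample exactly from a density proportional to $\exp(\mu^\top Q\mu)$ on the sphere, in expected time polynomial in $d$ and $\lambda_{\max}(Q)-\lambda_{\min}(Q)$. Here that difference is at most $\|X\|^2$. The remaining steps use $O(T)$ products with $X$ or $X^\top$. The expected running time is therefore polynomial.

### D.1. Proof of Proposition 10

Keep $y$ and $v$ fixed, and consider two models.

- Under $\mathbb P$, the features follow Definition 1 with a uniformly random orthonormal pair $(\mu_1,\mu_{-1})$.
- Under $\mathbb Q$, the directions $\mu_{\pm1}$ are independent and uniform on the sphere. Given them, the rows are independent with $x_i\sim\mathcal N(0,I+\theta^2\mu_{y_i}\mu_{y_i}^\top)$.

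The algorithm is rotation equivariant. So its failure probability for any fixed orthonormal pair equals its failure probability under $\mathbb P$.

Call a random variable *negligible* if, for every $\epsilon>0$, its absolute value exceeds $\epsilon$ with $\mathbb Q$-probability at most $e^{-cd}$, for some $c>0$ and all large $d$. With the convention $\xi'(q_{-1})=0$, define the value of a schedule by
$$\mathrm{Val}=\frac{\gamma q_0}2+\sum_{k=0}^{T-1}\sqrt{(q_{k+1}-q_k)\big(\xi'(q_k)-\xi'(q_{k-1})\big)}.\tag{9}$$

**Lemma 14.** *For the output $w$, the difference $H(w)-\mathrm{Val}$ is negligible.*

**Lemma 15.** *The laws of $X$ satisfy $\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)=o(d)$.*

**Lemma 16.** *For every $\varepsilon>0$, some schedule has $\mathrm{Val}\ge\mathcal E(\gamma)-\varepsilon/2$.*

For the schedule of Lemma 16, Lemma 14 bounds the failure probability under $\mathbb Q$ by $e^{-cd}$. The data processing inequality and Lemma 15 then give
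$$\mathbb P(\text{failure})\le\frac{\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)+\log2}{cd}\to0 .\qquad∎$$

### D.2. Proof of Lemma 14

Under $\mathbb Q$, step 1 samples from the exact posterior of $(\mu_1,\mu_{-1})$. Thus $(\hat\mu,X)$ and $(\mu,X)$ have the same law, and we may assume $\hat\mu=\mu$.

*Conditioning.* We claim that, given $\mu$ and everything computed before round $k$, the block $P_{\mathcal U_k^\perp}XP_{\mathcal V_k^\perp}$ is a standard Gaussian matrix between these two subspaces. This holds for $k=0$.

Round $k$ reveals one row of the block, in a direction $u_k$ determined by the past. It then reveals one column of what remains, in a direction $e_{k+1}$ determined by that row. The rest of the block stays independent and standard Gaussian, which proves the claim by induction.

It follows that $\chi_k^2$ is chi-squared with $d-2-k$ degrees of freedom. It also follows that $g_1,\dots,g_T$ are independent $\mathcal N(0,I_N)$ vectors, independent of $(\mu,g_0)$.

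For $j<k$, the vector $X^\top u_j$ lies in $\mathcal V_k$ and so is orthogonal to $e_{k+1}$. Hence
$$Xe_{k+1}=g_{k+1}+\chi_ku_k-P_{\mathcal U_{k+1}}g'_{k+1}.\tag{10}$$
The last term is a standard Gaussian vector in dimension $k+1$. So its norm divided by $\sqrt d$ is negligible, as is $\chi_k/\sqrt d-1$.

*Weighted averages.* Given $\mu$, the tuples $(g_{0,i},\dots,g_{T,i})$ are independent across $i$. Each is within $O(\theta^2)$ of a standard Gaussian tuple $Z$ in total variation. Since $\sum v_i^4=o(1/d)$, Hoeffding's inequality shows that for every bounded measurable $\Theta$,
$$\sum_iv_i^2\,\Theta(g_{0,i},\dots,g_{T,i})-\mathbb E\Theta(Z)\quad\text{is negligible}.\tag{11}$$

For a standard Gaussian tuple, $J_k=\mathbb E[\sigma'(B_T)\mid g_0,\dots,g_k]$ is a martingale with $\mathbb EJ_k^2=\xi'(q_k)/(2\pi)$. Its increments are orthogonal, with second moments
$$\tau_k^2=\frac{\xi'(q_k)-\xi'(q_{k-1})}{2\pi}>0.$$
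By (11), the Gram matrix of the $p_k$ equals $\operatorname{diag}(\tau_k^2)$ up to negligible errors. Hence $\|u_k-p_k/\tau_k\|$ is negligible. Summing (10) gives
$$Xw=B_T+\sqrt d\,(v\circ R+\mathrm{err}),\qquad R=\sum_{k<T}\frac{\delta_{k+1}}{\tau_k}(J_k-J_{k-1}).$$
The entries of $R$ are bounded by a constant, and $\|\mathrm{err}\|$ is negligible.

*Expansion of $H$.* By Cauchy–Schwarz, dropping $\mathrm{err}$ changes $H(w)$ negligibly. Next use
$$|\sigma(x+z)-\sigma(x)-\sigma'(x)z|\le|z|\,\mathbf 1\{|x|\le|z|\}$$
with $x=B_{T,i}$ and $z=\sqrt d\,v_iR_i$. For any $\epsilon>0$, the total remainder is at most
$$C\sum_iv_i^2\,\mathbf 1\{|B_{T,i}|\le\epsilon\}+C\epsilon^{-2}d\sum_iv_i^4 .$$
By (11), this is at most $C\epsilon$ plus a negligible term. Since $\epsilon$ is arbitrary, the remainder is negligible.

The first-order term is $\sqrt{2\pi}\sum_iv_i^2\sigma'(B_{T,i})R_i$. By (11) and the martingale property, it equals $\sqrt{2\pi}\sum_k\delta_{k+1}\tau_k$ up to a negligible error. This is the sum in (9).

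The zeroth-order term is $d^{-1/2}\sum_iv_i(\sqrt{2\pi}\,\sigma(B_{T,i})-1)$. Given $\mu$, the $B_{T,i}$ are independent centered Gaussians with variances $1+q_0\theta^2\langle\mu_{y_i},\mu_1\rangle^2$. By (5), the conditional mean of this term is
$$\frac{\gamma q_0}2\big(1-\langle\mu_1,\mu_{-1}\rangle^2\big)+o(1).$$
Its fluctuation is negligible by Gaussian concentration. The inner product $\langle\mu_1,\mu_{-1}\rangle$ is negligible by concentration on the sphere. ∎

### D.3. Proof of Lemma 15

Let $\mathsf P_\mu$ be the law of $\theta s\mu+z$, and let $\mathsf N_\mu=\mathcal N(0,I+\theta^2\mu\mu^\top)$. These laws have equal second moments, and $\log(d\mathsf N_\mu/d\mathsf N_{\mu'})$ is a quadratic form. Hence
$$\mathrm{KL}(\mathsf P_\mu\|\mathsf N_{\mu'})=\mathrm{KL}(\mathsf P_\mu\|\mathsf N_\mu)+\frac{\theta^4\,(1-\langle\mu,\mu'\rangle^2)}{2(1+\theta^2)}.$$
With the scalar $x=\theta s+Z$, the first term equals
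$$\Big[\mathbb E\log\cosh(\theta x)-\frac{\theta^2}2\Big]-\frac12\big[\theta^2-\log(1+\theta^2)\big].$$
Since $\log\cosh z=z^2/2-z^4/12+O(z^6)$, each of the two parts is $\theta^4/4+O(\theta^6)$. Their difference is $O(\theta^6)$.

Couple the two priors by applying Gram–Schmidt to the independent pair. Then $\mathbb E(1-\langle\mu,\mu'\rangle^2)\le1/d$ for each class. Joint convexity of relative entropy gives
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)\le CN\theta^6+N\theta^4/d=O(d\theta^2+1)=o(d).\qquad∎$$

### D.4. Proof of Lemma 16

Since (9) is continuous in the schedule, we may allow $q_0=0$. Put $\bar\gamma=\max(\gamma,\gamma_*)$, $q=q(\bar\gamma)$ and $q_0=M=M(\gamma)$. Note that $\gamma M=\bar\gamma M$.

If $q>0$, iterate $q_{k+1}=M+\xi'(q_k)/\bar\gamma^2$. This map is increasing, fixes $q$, and has slope less than one on $[0,q)$. As $M<q$, the iterates increase strictly to $q$. The $k$th summand of (9) equals $\bar\gamma(q_{k+1}-q_k)$. So the initial term and the first $n$ summands together converge, as $n\to\infty$, to
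$$\frac{\bar\gamma M}2+\bar\gamma(q-M)=\frac{\bar\gamma q}2+\frac{\xi'(q)}{2\bar\gamma}.$$
If $q=0$, then $\ell=0$ and this quantity is zero, so we take $n=0$.

Continue from $q_n$ to $1$ on a uniform grid of mesh $\epsilon$. By Cauchy–Schwarz, each summand with $k>n$ is at least $\int_{q_{k-1}}^{q_k}\sqrt{\xi''}$. These summands total at least $\int_{q_n}^{1-\epsilon}(1-r^2)^{-1/4}dr$. Taking $n$ large and $\epsilon$ small recovers (2). ∎

## Appendix E. Proof of Theorem 8

Take $v=y/\sqrt N$ in (3), so that (5) holds with $\kappa=1$. Write $H_1^0$ for $H^0_{\mathbf 1/\sqrt N}$.

**Step 1: reduction to three scalars.** Let $\eta_N=C\sqrt{\log N/\Delta}$. Since $\epsilon_N\asymp\theta^2$, we have $\eta_N=o(\epsilon_N)$. By the scalar and matrix Bernstein inequalities, with probability tending to one,
$$\max_i|D_i/\Delta-1|\le\eta_N,\qquad \|\tilde Ay-\lambda y\|_\infty\le\eta_N,\qquad \Big\|\tilde A-\frac{\mathbf 1\mathbf 1^\top+\lambda yy^\top}N\Big\|\le\eta_N.\tag{12}$$
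The same bounds hold for the test graph. Also $\|X\|\le C\sqrt N$ with probability tending to one.

Discard neurons with $w_j=0$. Put $\hat w_j=w_j/\|w_j\|$, $\nu_j=\epsilon_Na_j\|w_j\|$ and $h(x)=\sum_ja_j\sigma(w_j^\top x)$. Define
$$t=\sum_j|\nu_j|,\qquad \bar h=\frac1N\sum_ih(x_i),\qquad c=\frac\lambda N\sum_iy_ih(x_i).$$
The penalty is at least $\rho t$, with equality when $|a_j|=\|w_j\|$ for all $j$.

Only networks with $\mathcal R\le\psi(0)+1$ matter, and these have $t\le C$. For any network with $t\le C$, the vector $(h(x_i))_i$ has norm $O(\sqrt N/\epsilon_N)$. Hence (12) and (3) give, uniformly over such networks,
$$\|f-\bar h\mathbf 1-cy\|=o_P(\sqrt N),\qquad c=\lambda\sum_j\nu_jH(\hat w_j)+o_P(1).\tag{13}$$
Since $\max|H|\to\mathcal E$, it follows that $|c|\le|\lambda|\mathcal Et+o_P(1)$.

**Step 2: the minimum.** Let $N_\pm$ be the class sizes. Jensen's inequality within each class gives
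$$\mathcal R\ge\sum_\pm\frac{N_\pm}N\,\psi\big(c\pm\bar h+o_P(1)\big)+\rho t.$$
Since $\psi\ge0$ and $\psi(z)\to\infty$ as $z\to-\infty$, the quantity $\bar h$ is bounded. The limiting problem is to minimize
$$\tfrac12\big[\psi(c+\bar h)+\psi(c-\bar h)\big]+\rho t\quad\text{subject to}\quad|c|\le|\lambda|\mathcal Et .$$
By strict convexity, its unique solution is $\bar h=0$, $c=c_*$ and $t=t_*:=c_*/(|\lambda|\mathcal E)$.

For the matching upper bound, let $w_\pm$ be the outputs of Algorithm 1 for $\pm H$. Use the two-neuron network
$$h(x)=\frac{t_*\operatorname{sgn}\lambda}{2\epsilon_N}\big(\sigma(w_+^\top x)-r_N\,\sigma(w_-^\top x)\big),$$
with balanced layers and with $r_N$ chosen so that $\bar h=0$. By (8), $N^{-1}\sum_i\sigma(x_i^\top w)\to(2\pi)^{-1/2}$ uniformly in $w$. Hence $r_N\to1$.

By Proposition 10, this network has $t\to t_*$ and $c$ arbitrarily close to $c_*$. By (13) and $\psi''\le C$, its objective is arbitrarily close to $\psi(c_*)+\rho t_*$. This proves the formula for $\min\mathcal R$ and the algorithmic claim.

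By compactness, every near-minimizer has $(\bar h,c,t)\to(0,c_*,t_*)$. With (13), this gives the claim on the training outputs.

**Step 3: the neurons.** Put $\varsigma_j=\operatorname{sgn}(\lambda\nu_j)$. By (13),
$$\sum_j|\nu_j|\big(\mathcal E-\varsigma_jH(\hat w_j)\big)=\mathcal Et-c/|\lambda|+o_P(1)\to0.\tag{14}$$
Together with (7), this gives
$$\sum_j\nu_j\big(\langle\hat w_j,\mu_1\rangle^2-\langle\hat w_j,\mu_{-1}\rangle^2\big)\to\operatorname{sgn}(\lambda)\,Mt_*.\tag{15}$$

Next fix $\delta\in(0,1)$. Apply Proposition 9 to the four unit vectors proportional to $\pm y\pm\delta\mathbf 1$, and use (6). Uniformly in $w$,
$$|H(w)|+\delta|H_1^0(w)|\le\sqrt{1+\delta^2}\,\mathcal E+o_P(1).$$
Combining this with (14) and letting $\delta\to0$ gives
$$\sum_j|\nu_j|\,|H_1^0(\hat w_j)|\to0.\tag{16}$$

**Step 4: the test graph.** Let $h_\pm$ be the mean of $h(x)$ for a fresh feature vector of class $\pm1$. The expansion preceding (6), together with (15), gives
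$$\frac{h_+-h_-}2\to\operatorname{sgn}(\lambda)\,\frac{\gamma Mt_*}2.$$
By (16),
$$\frac{N_+h_++N_-h_-}N=\bar h-\sum_j\nu_jH_1^0(\hat w_j)\to0,$$
and therefore $h_++h_-\to0$.

Condition on the trained network and on $(y',A')$. By (12), uniformly in $i$, the mean of $f(X',A')_i$ is
$$\frac{h_++h_-}2+\frac{h_+-h_-}2(\tilde A'y')_i=\frac{\gamma M}{2\mathcal E}\,c_*\,y'_i+o_P(1).$$
The function $h$ is $O(1/\epsilon_N)$-Lipschitz. So each centered output is an average of $(1+o(1))\Delta$ independent variables of sub-Gaussian norm $O(1/\epsilon_N)$. By a union bound, all $N$ deviations are $O(\eta_N/\epsilon_N)=o(1)$ with probability tending to one. ∎

## Appendix F. Proof of Proposition 7

Write $j\sim i$ if $j=i$ or $A_{ij}=1$.

**Cases 1 and 2.** Put $F_i=y_ib_i=\sum_{j\sim i}y_iy_j/D_j$. Hölder's inequality gives
$$F_i^4\le D_i^3\sum_{j\sim i}D_j^{-4}.$$
Given $A_{ij}=1$, each of $D_i-2$ and $D_j-2$ is $\mathrm{Bin}(N-2,\Delta/N)$. Cauchy–Schwarz and the standard binomial moment bounds give
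$$\mathbb E[D_i^3D_j^{-4}\mid A_{ij}=1]\le C/(1+\Delta).$$
Hence $\mathbb EF_i^4\le C$. Also $\langle b,\mathbf 1\rangle=\sum_iy_i=o_P(N)$, because $\tilde A\mathbf 1=\mathbf 1$. It remains to find the limits of $N^{-1}\sum F_i$ and $N^{-1}\sum F_i^2$.

If $\Delta\to\infty$, then $\Delta^{-1}\sum_{j\sim i}y_iy_j\to\lambda$ by Chebyshev's inequality. Moreover, $\mathbb E\sum_{j\sim i}|D_j^{-1}-\Delta^{-1}|=O(\Delta^{-1/2})$. So $F_i\to\lambda$ in probability, and in $L^2$ by the fourth-moment bound. This gives $\kappa=1$.

If $\Delta$ is fixed, the depth-two neighborhoods of two distinct nodes converge to independent labeled Poisson trees. Thus $(F_1,F_2)$ converges in law to two independent copies of $F$. The empirical distribution of the $F_i$ therefore converges to the law of $F$. The fourth-moment bound gives convergence of its first two moments.

**Case 3.** Here $|S|\to\infty$ and $|S|=o(N)$. With probability tending to one, all degrees are $(1+o(1))\Delta$. Put $m_i=\sum_{j\in S,\,j\sim i}y_j$, and let $n_i$ be the number of terms in this sum. Then
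$$\Delta b_i=m_i+o(1)\,n_i\quad\text{uniformly in }i,\qquad \mathbb En_i^4\le C.$$
Given $y_S$, the variables $y_im_i$ for $i\notin S$ are independent and identically distributed. Their mean tends to $\lambda r$ and their variance to $r$. The nodes in $S$ contribute $o_P(N)$ to the sums of first and second powers. Hence
$$\kappa=\frac{\lambda^2r^2}{\lambda^2r^2+r}=\frac{\lambda^2r}{1+\lambda^2r}.$$
Finally, $\Delta\langle b,\mathbf 1\rangle=\Delta\sum_{j\in S}y_j=O_P(N/\sqrt{|S|})=o_P(N)$, which gives the remaining condition of Assumption 2. ∎
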